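# The Critical Consensus Weight of Distributed Stochastic Gradient Tracking on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Riemannian stochastic gradient tracking, each agent follows a tracked gradient with step size $\beta$ and moves toward its neighbors with weight $\alpha$. Existing analyses require $\alpha$ to be at least a multiple of $\beta$. We show that the correct scale is $\beta^2$. For smooth nonconvex costs, the usual convergence rates persist when iterates are exchanged only once in every order $\beta^{-2}$ iterations. For $\alpha=a\beta^2$, we prove that the disagreement near a nondegenerate minimizer follows an explicit Riccati equation. On the sphere this gives the exact critical value of $a$, below which agents started at the solution separate to a distance of order one. The equation also shows that sampling noise can act as a consensus term. With $\alpha=0$, small sample sizes can keep the agents together for a superpolynomial time, whereas increasing sample sizes let them separate.

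## 1. Introduction

Principal component analysis and other learning problems with orthogonality constraints are often solved by $N$ agents on a connected network. The common model is
$$\min_{X\in\mathcal M} f(X):=\frac1N\sum_{i=1}^N f_i(X),\qquad \mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$
where agent $i$ can only sample the gradient of $f_i$.

Zhao, Wang and Lei [1] solve (1) by gradient tracking with fixed step sizes and variable sample sizes. Their agents transmit two matrices per iteration: a gradient tracker, used with step size $\beta$, and the iterate, used with consensus weight $\alpha$. The tracker already gives all agents nearly the same direction. We therefore ask how small $\alpha$ can be, and whether the iterates must be exchanged at all.

In Euclidean space the answer is simple. From a common starting point, gradient tracking with $\alpha=0$ is exactly decentralized stochastic gradient descent, and bounded gradients keep the agents within $O(\beta)$ of each other forever (Remark 1). On the Stiefel manifold, curvature breaks the conservation law behind this fact, and the answer depends on the sample size.

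### 1.1. Related Works

Chen, Garcia, Hong and Shahrampour established local linear consensus on the Stiefel manifold [3] and introduced the deterministic form of the algorithm [2]. Deng and Hu [4] treated compact submanifolds, and Hu and Deng [5] showed that one communication round per iteration suffices. The analyses that allow a variable consensus weight [1, 2, 5] regard the gradient step as a perturbation that the consensus step must undo. Their step size is consequently at most a constant multiple of $\alpha$. The recent retraction-free methods [6, 7] also mix the iterates at every step. We know of no earlier guarantee for $\alpha\ll\beta$ on the Stiefel manifold, and no necessary condition on $\alpha$.

Several of our ingredients have precedents. The disagreement of decentralized gradient descent is studied in [8]. Common noise is known to synchronize points on a sphere [9], and common forcing on a sphere is known to reduce to Möbius dynamics [10]. The time scale $\beta^{-2}$ is that of noise-induced motion along a manifold of equilibria [11, 12]. In our setting the agents' noises are independent, and they become partly common only by passing through the tracker.

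### 1.2. Contributions

(1) If the consensus weights average at least $C\beta^2$ and the agents start within $\beta$ of consensus, then the disagreement stays $O(\beta)$ on every sample path. The rates stated in [1] continue to hold, without multi-step consensus (Theorem 1). The order $\beta^2$ is optimal for every $n>r$ (Example 1).

(2) For $\alpha=a\beta^2$ and $\beta\to0$, we identify the limiting equation of the disagreement on every Stiefel manifold and every network, including all effects of the noise (Theorem 2).

(3) We determine the phase boundary on the sphere (Theorem 3). Let $\mathbf g$ collect the local gradients at the solution, and let $L=I-W$, where $W$ is the mixing matrix. For increasing sample sizes, the critical weight is
$$\alpha_c=\beta^2|L^\dagger\mathbf g|^2/N.$$
For $\alpha=0$ and noise of variance $\sigma^2$ spread over many directions, the critical sample size is asymptotically $\sigma^2/(2\langle\mathbf g,L^\dagger\mathbf g\rangle)$. The agents stay together *below* this size.

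Sections 2 and 3 describe the geometry and the algorithm. Section 4 contains the results, Section 5 gives two solvable examples, and Section 6 concludes.

**Notations.** The Frobenius norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Bold letters and brackets $[u_i]$ denote stacks over the agents, and $\bar u=\frac1N\sum_iu_i$. Matrices of size $N\times N$ act on the agent index, while tangent projections act on each block. We put $J=\mathbf 1\mathbf 1^\top/N$, $\Pi=I-J$ and $\Delta u_k=u_{k+1}-u_k$. The pseudoinverse of $L$ is $L^\dagger$. Constants $C$ and those in $O(\cdot)$ may depend on the problem and the network, but not on $\beta$ or $k$.

## 2. Preliminaries

### 2.1. Riemannian geometry

For $u,w\in\mathbb R^{n\times r}$, write $u\cdot w=\frac12(u^\top w+w^\top u)$. For $r=1$ this is the scalar product. The tangent space at $X$ is $\{u:X\cdot u=0\}$, and the projection onto it is $\mathcal P_X(u)=u-X(X\cdot u)$. For $X,X'\in\mathcal M$ and symmetric $S$,
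$$\mathcal P_X(X'S)=\mathcal P_X((X'-X)S),\qquad X\cdot(X'-X)=-\tfrac12(X'-X)\cdot(X'-X).\tag{2}$$

The polar retraction is $\mathcal R_X(v)=(X+v)(I+v\cdot v)^{-1/2}$. If $v=\mathcal P_X(u)$ and $X^+=\mathcal R_X(v)$, then $|X^+-X|\le|v|$ by [3, Lemma 2], and
$$X^+=X+u-XS-X^+D,\qquad S=X\cdot u,\quad D=(I+v\cdot v)^{1/2}-I.\tag{3}$$

### 2.2. Average on the Stiefel manifold

The induced arithmetic mean $\hat X$ is a nearest point of $\mathcal M$ to $\bar X$ [13]. It satisfies $\mathcal P_{\hat X}(\bar X)=0$. The nearest-point map is smooth near $\mathcal M$, with derivative $\mathcal P_X$ at $X\in\mathcal M$. At iteration $k$ we write
$$\mathbf q_k=[X_{i,k}-\hat X_k],\qquad e_k=|\mathbf q_k|,\qquad P_k=\mathcal P_{\hat X_k}.$$

### 2.3. Optimality condition

A point is stationary if $\operatorname{grad}f(X):=\mathcal P_X\nabla f(X)$ vanishes. If $\nabla f$ is Lipschitz, then by [2, Lemma 2.4] $\operatorname{grad}f$ is Lipschitz on $\mathcal M$ and
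$$f(X')\le f(X)+\langle\operatorname{grad}f(X),X'-X\rangle+C|X'-X|^2.\tag{4}$$

## 3. Gradient Tracking with Weak Consensus

### 3.1. Assumptions

**Assumption 1.** $W$ is symmetric and doubly stochastic, and $\gamma:=1-\|W-J\|>0$.

**Assumption 2.** Each $\nabla f_i$ is Lipschitz. The gradient samples $G_i(X,\xi)$ are tangent at $X$, have mean $\operatorname{grad}f_i(X)$, and have norm at most $A$. All samples are drawn independently.

Multi-step consensus is covered by replacing $W$ with $W^t$.

### 3.2. The algorithm

Let $F_{i,k}$ be the average of $N_k$ gradient samples at $X_{i,k}$. We study the algorithm of [1], allowing the weight $\alpha_k\in[0,1]$ to vary:
$$\begin{aligned}
\mathbf u_k&=-\alpha_kL\mathbf X_k-\beta\mathbf Y_k,\qquad v_{i,k}=\mathcal P_{X_{i,k}}(u_{i,k}),\\
X_{i,k+1}&=\mathcal R_{X_{i,k}}(v_{i,k}),\\
\mathbf Y_{k+1}&=W\mathbf Y_k+\mathbf F_{k+1}-\mathbf F_k,\qquad \mathbf Y_0=\mathbf F_0.
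\end{aligned}\tag{5}$$
When $\alpha_k=0$, no iterate is transmitted.

Put $y_k=|\mathbf Y_k|$ and $\eta_{i,k}=F_{i,k}-\operatorname{grad}f_i(X_{i,k})$. Let $\mathcal F_k$ be the history before $\mathbf F_k$ is sampled.

## 4. Main Results

### 4.1. Technical Lemmas

The analysis rests on an *offset* $\mathbf U_k$ and its tangent part $\mathbf c_k$:
$$\mathbf Z_k=\mathbf Y_k-\mathbf F_k,\qquad \mathbf U_k=\Pi\mathbf X_k-\beta L^\dagger\mathbf Z_k,\qquad \mathbf c_k=P_k\mathbf U_k.\tag{6}$$
All three are $\mathcal F_k$-measurable. Let $T_0=I$ and $T_m=W^m-W^{m-1}$ for $m\ge1$. These matrices decay geometrically and sum to $J$. Let $S_{i,k}$ and $D_{i,k}$ be the matrices in (3) for agent $i$ at step $k$.

**Lemma 1.** *Under Assumptions 1–2, we have $\bar Y_k=\bar F_k$ and*
$$\mathbf Y_k=\sum_{m=0}^kT_m\mathbf F_{k-m},\qquad L^\dagger\mathbf Z_k=-\sum_{m=1}^k(W^{m-1}-J)\mathbf F_{k-m}.\tag{7}$$
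*In particular, $y_k$ and $|L^\dagger\mathbf Z_k|$ are bounded by a constant $C_0$. Moreover,*
$$\Delta\mathbf U_k=-\alpha_kL\mathbf q_k-\Pi[X_{i,k}S_{i,k}+X_{i,k+1}D_{i,k}],\tag{8}$$
$$P_k\mathbf q_k=\mathbf c_k+\beta P_kL^\dagger\mathbf Z_k,\qquad|\mathbf q_k-P_k\mathbf q_k|\le e_k^2/2.\tag{9}$$
*Thus $|\mathbf c_k|\le e_k+C_0\beta$, and $e_k\le2|\mathbf c_k|+2C_0\beta$ whenever $e_k\le1$.*

*Proof.* Unrolling the tracker gives (7), since $T_m=-LW^{m-1}$ for $m\ge1$. We have $\Delta\mathbf Z_k=-L\mathbf Y_k$, so $\Delta\mathbf U_k=\Pi(\Delta\mathbf X_k+\beta\mathbf Y_k)$, and (3) gives (8). Finally, $P_k\bar X_k=P_k\hat X_k=0$ gives the equality in (9), and (2) gives the inequality. ∎

**Remark 1.** In Euclidean space the last term of (8) is absent. With $\alpha_k=0$ and a common start, $\mathbf U_k=0$ for all $k$. Hence $\beta\mathbf Z_k=L\mathbf X_k$ and $\mathbf X_{k+1}=W\mathbf X_k-\beta\mathbf F_k$.

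On the manifold, the last term of (8) is of order $\beta^2$ when $e_k=O(\beta)$. It is almost normal, however, and its tangent part is only of order $\beta^3$.

**Lemma 2.** *Fix $B>0$. Suppose that $\beta$ and $e_k$ are sufficiently small and that $\alpha_je_j\le B\beta$ for all $j\le k$. Then, with constants depending on $B$,*
$$\Delta\hat X_k=-\beta P_k\bar F_k+O(\beta(e_k+\beta y_k)),\tag{10}$$
$$\mathbf c_{k+1}=P_{k+1}(\mathbf c_k-\alpha_kL\mathbf q_k)+\boldsymbol\rho_k,\qquad|\boldsymbol\rho_k|\le C\beta(e_k+\beta)(e_k+\beta y_k).\tag{11}$$

*Proof.* The hypothesis gives $|\mathbf v_j|\le C\beta$ for $j\le k$. Also $|\mathbf v_k|\le2e_k+\beta y_k$. Each sample is tangent at the point where it was drawn, so (7) yields
$$X_{i,k}\cdot Y_{i,k}=\sum_{m,l}(T_m)_{il}\,(X_{i,k}-X_{l,k-m})\cdot F_{l,k-m}.\tag{12}$$
The differences here have norm at most $2e_k+Cm\beta$. Hence (12) is $O(e_k+\beta)$, and the same argument bounds $\hat X_k\cdot Z_{i,k}$. Using (2) for the remaining terms, we get
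$$|S_{i,k}|\le C\beta(e_k+\beta),\qquad M_{i,k}:=\hat X_k\cdot U_{i,k}=O((e_k+\beta)^2).$$

Smoothness of the nearest-point map gives $\Delta\hat X_k=P_k\Delta\bar X_k+O(e_k|\mathbf v_k|+|\mathbf v_k|^2)$. Average (3) over the agents. Since $P_k(X_{i,k}S_{i,k})=O(e_k|S_{i,k}|)$ and $|D_{i,k}|\le|v_{i,k}|^2$, we obtain (10).

Next, write $\mathbf U_k=\mathbf c_k+[\hat X_kM_{i,k}]$ and apply $P_{k+1}$ to (8). By (2), the equality in (11) holds with
$$\boldsymbol\rho_k=-P_{k+1}[\Delta\hat X_kM_{i,k}]-\Pi P_{k+1}\big[(q_{i,k}-\Delta\hat X_k)S_{i,k}+q_{i,k+1}D_{i,k}\big].\tag{13}$$
Its norm is at most a constant times
$$|\mathbf v_k|(e_k+\beta)^2+(e_k+|\mathbf v_k|)\big(\beta(e_k+\beta)+|\mathbf v_k|^2\big).$$
The two bounds on $|\mathbf v_k|$ now give (11). ∎

### 4.2. Preliminary Results

We next prepare the analysis of the critical scale.

**Assumption 3.** The $f_i$ are $C^3$, and $G_i(\cdot,\xi)$ is Lipschitz uniformly in $\xi$. All agents start at a stationary point $X^*$ of $f$ whose Riemannian Hessian $H$ is positive definite. The weight is $\alpha_k=a\beta^2$ with $a\ge0$ fixed. The sample sizes do not depend on $\beta$, and $N_k\to Q\in\{1,2,\dots,\infty\}$.

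Let $\mathcal T$ be the tangent space at $X^*$, let $P_*=\mathcal P_{X^*}$, and put $g_i=\operatorname{grad}f_i(X^*)$. Thus $\bar g=0$. For symmetric $S$, write $w\diamond S=P_*(wS)$. Define
$$x_k=\hat X_k-X^*,\qquad\mathbf d_k=\beta^{-1}P_*\mathbf c_k-L^\dagger\mathbf g.$$
The vector $\mathbf d_k$ has zero average, and $\mathbf d_0=-L^\dagger\mathbf g$. By (7) and (9), it is the disagreement in units of $\beta$, with the short-lived noise removed. From (2) and (11),
$$\beta\Delta\mathbf d_k=-[x_{k+1}\diamond(\Delta x_k\cdot c_{i,k})]-a\beta^2P_*P_{k+1}L\mathbf q_k+P_*\boldsymbol\rho_k.\tag{14}$$

Let $\zeta_l=G_l(X^*,\xi)-g_l$, with covariance operator $\Sigma_l$ on $\mathcal T$. Set
$$\Sigma=\frac1{N^2}\sum_l\Sigma_l,\qquad V=\frac1{N^2}\sum_l\mathbb E[\zeta_l^\top\zeta_l],\qquad\tau_{il}=\sum_{m\ge0}\big((T_m)_{il}\big)^2.$$
Let $\Gamma$ solve $H\Gamma+\Gamma H=\Sigma$, and put $\Omega=H\Gamma-\Sigma/2$, which is skew-adjoint.

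For an operator $E$ on $\mathcal T$, define $\mathcal B_E$ by linearity from $\mathcal B_{w\otimes u}\,d=w\diamond(u\cdot d)$, where $w\otimes u=w\langle u,\cdot\rangle$. This construction preserves adjoints, and $\mathcal B_E=E$ when $r=1$. The *noise operator* is
$$\mathcal K\mathbf d=\Pi\Big[\tfrac12d_i\diamond V+\mathcal B_\Omega d_i-\tfrac12\sum_l\tau_{il}\mathcal B_{\Sigma_l}(d_i-d_l)\Big].\tag{15}$$

With $\nu(\mathbf d)=\frac1N\sum_ld_l\cdot g_l$, the limiting equation on the zero-average subspace of $\mathcal T^N$ is
$$\dot{\mathbf d}=\Phi(\mathbf d):=-\big(aL+Q^{-1}\mathcal K\big)\mathbf d-[d_i\diamond\nu(\mathbf d)]+\mathbf b,\qquad\mathbf d(0)=-L^\dagger\mathbf g.\tag{16}$$
The constant $\mathbf b$ is given in (A.5). Each of its blocks is a linear combination, with coefficients depending only on $W$, of
$$Q^{-1}\mathcal B_{\Sigma_l}g_i,\qquad Q^{-1}\mathcal B_\Omega g_i,\qquad Q^{-2}\,\mathbb E[\zeta_l\diamond(\zeta_l\cdot\zeta_l)].\tag{17}$$

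Put $h_k=\beta(1+|\mathbf d_k|)$. Call $k$ *regular* if $e_k\le1$ and $|x_k|\le h_k^{0.45}$. The numerical exponents below are not optimized. The following lemma is proved in Appendix A.

**Lemma 3.** *Under Assumptions 1–3, there is $h_*>0$ such that the following holds for small $\beta$. Let $k$ be a regular stopping time with $h:=h_k\le h_*$, and let $\ell=\lceil\beta^{-1}h^{-1/2}\rceil$. With conditional probability at least $1-\exp(-\beta^{-0.03})$:*

*(i) $e_j\le Ch$ and $\beta|\mathbf d_j-\mathbf d_k|\le Ch^{1.4}$ for $k\le j\le k+\ell$, and $k+\ell$ is regular;*

*(ii) with $o(1)\to0$ uniformly as $\beta\to0$,*
$$\frac{\mathbf d_{k+\ell}-\mathbf d_k}{\beta^2\ell}=\Phi(\mathbf d_k)+O\big(h^{0.1}(1+|\mathbf d_k|)^2\big)+o(1)(1+|\mathbf d_k|).\tag{18}$$

*If $Q=\infty$, these conclusions also hold on every path on which the block's mini-batches have error at most $\beta^2$, both at the iterates and at $X^*$.*

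### 4.3. Main Results

The first theorem concerns general nonconvex costs and does not use Assumption 3.

**Theorem 1.** *Under Assumptions 1–2, there are $\theta,C>0$ with the following property. Suppose that $e_0\le\beta$ and that, for some positive integer $K_0\le\theta\beta^{-2}$, any $K_0$ consecutive weights $\alpha_k$ sum to at least one. Then $e_k\le C\beta$ for all $k$ on every sample path. Moreover, for every $K\ge1$,*
$$\frac1K\sum_{k<K}\mathbb E\big[|\operatorname{grad}f(\hat X_k)|^2+e_k^2\big]\le C\,\frac{f(\hat X_0)-\min_{\mathcal M} f}{\beta K}+C\min\Big\{\beta,\ \frac{1+\sum_{k<K}N_k^{-1}}K\Big\}.\tag{19}$$

*Proof.* Since $\beta^2\le\theta$, taking $\theta$ small also makes $\beta$ small. On zero-average stacks, $\|I-\alpha_kL\|\le1-\gamma\alpha_k$.

*Pathwise bound.* Set $B_1=2+2(C_0+1)/\gamma$ and $B=2B_1+2C_0$. Suppose $e_j\le B\beta$ for $j\le k$. Then (9) gives $|\mathbf q_j-\mathbf c_j|\le(C_0+1)\beta$, so by (11),
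$$|\mathbf c_{j+1}|\le(1-\gamma\alpha_j)|\mathbf c_j|+2(C_0+1)\alpha_j\beta+C\beta^3.$$
The products $p_j=\prod_{j<l\le k}(1-\gamma\alpha_l)$ satisfy $\sum_j\alpha_jp_j\le1/\gamma$ and $\sum_jp_j\le CK_0$. Since $|\mathbf c_0|\le\beta$, we obtain
$$|\mathbf c_{k+1}|\le(B_1-1+C\theta)\beta\le B_1\beta.$$
Also $e_{k+1}\le e_k+|\mathbf v_k|\le1$. Lemma 1 therefore gives $e_{k+1}\le B\beta$, which closes the induction.

*Accumulated disagreement.* Put
$$\boldsymbol\varepsilon_k=\mathbf c_k-\beta L^\dagger[\operatorname{grad}f_i(\hat X_k)],\qquad w_k=y_k+|\boldsymbol\eta_k|.$$
We have $\mathbf Z_k+[\operatorname{grad}f_i(\hat X_k)]=O(w_k+e_k)$. Hence (9) gives $|\mathbf q_k-\boldsymbol\varepsilon_k|\le C\beta(w_k+|\boldsymbol\varepsilon_k|)$. By (10), $|\Delta\hat X_k|\le C\beta(y_k+e_k)$. Substituting these bounds in (11) yields
$$|\boldsymbol\varepsilon_{k+1}|\le(1-\gamma\alpha_k/2+C\beta^2)|\boldsymbol\varepsilon_k|+C(\beta\alpha_k+\beta^2)w_k.$$

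An interval with total weight $t$ has length at most $K_0(t+1)$. For small $\theta$, the product of the first factors over $j<l<k$ is therefore at most
$$p_{kj}=C\exp\Big(-\frac\gamma4\sum_{j<l<k}\alpha_l\Big).$$
The triangular kernel $\beta\alpha_jp_{kj}$ has row sums $O(\beta)$ and column sums $O(\beta K_0)$. The kernel $\beta^2p_{kj}$ has row and column sums $O(\theta)$. By the Schur test, both have squared $\ell^2$ operator norm $O(\theta)$. The initial value contributes $O(K_0|\boldsymbol\varepsilon_0|^2)=O(\theta)$ to the sum of squares.

Let $\mathsf E,\mathsf Y,\mathsf S,\mathsf G$ be the sums over $k<K$ of the expectations of $e_k^2$, $y_k^2$, $|\boldsymbol\eta_k|^2$ and $|\operatorname{grad}f(\hat X_k)|^2$, respectively. We have shown
$$\mathsf E\le C\theta(1+\mathsf Y+\mathsf S).\tag{20}$$

*Tracker and descent.* The tracker satisfies
$$|\Pi\mathbf Y_{k+1}|\le(1-\gamma)|\Pi\mathbf Y_k|+C(e_k+\beta y_k)+|\boldsymbol\eta_k|+|\boldsymbol\eta_{k+1}|,$$
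and $\bar Y_k=\operatorname{grad}f(\hat X_k)+\bar\eta_k+O(e_k)$. Summing squares and absorbing $C\beta^2\mathsf Y$ gives
$$\mathsf Y\le C(1+\mathsf G+\mathsf E+\mathsf S).\tag{21}$$
By (4), (10), unbiasedness and Young's inequality,
$$\mathbb Ef(\hat X_{k+1})\le\mathbb Ef(\hat X_k)-\tfrac\beta2\mathbb E|\operatorname{grad}f(\hat X_k)|^2+C\beta\,\mathbb E[e_k^2+\beta y_k^2].$$
Consequently,
$$\mathsf G\le2(f(\hat X_0)-\min_{\mathcal M} f)/\beta+C(\mathsf E+\beta\mathsf Y).\tag{22}$$

For small $\theta$, combining (20)–(22) with $\mathsf S\le C\sum_{k<K}N_k^{-1}$ gives (19) with the second entry of the minimum. The first entry follows from (22), $e_k\le B\beta$ and $y_k\le C_0$. ∎

**Remark 2.** Theorem 1 covers a constant weight $\alpha\ge2\beta^2/\theta$. It also covers a single exchange with weight one in every $\lfloor\theta\beta^{-2}\rfloor$ iterations. In both cases $\sum_kN_k^{-1}<\infty$ gives the rate $O(1/K)$ with a fixed step size. For a given horizon $K$, the choice $\beta=\sqrt{\theta/(K+1)}$ and $N_k=1$ gives $O(K^{-1/2})$ with no exchange of iterates.

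We turn to the critical scale. In the following definitions, limits are taken as $\beta\to0$.

- The agents *stay together* if, for some $C$, the probability that $e_k\le C\beta$ for all $k\le\exp(\beta^{-0.02})$ tends to one.
- They *separate at time $s^*$* if, for some $\epsilon_0>0$ independent of $\beta$, we have $\beta^2\min\{k:e_k\ge\epsilon_0\}\to s^*$ in probability.

An equilibrium is called *stable* if all eigenvalues of its Jacobian have negative real part.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\mathbf d(s)$, $0\le s<s^*$, be the maximal solution of (16).*

*(i) For every $s<s^*$, $\max_{k\le s/\beta^2}|\mathbf d_k-\mathbf d(\beta^2k)|\to0$ in probability.*

*(ii) If $\mathbf d(s)$ converges to a stable equilibrium, the agents stay together.*

*(iii) Suppose that $\mathbf d(s)\to0$, $a>0$, and $N_k\ge k^p$ for some $p>0$. Then, with probability tending to one, every $X_{i,k}$ converges to $X^*$ as $k\to\infty$.*

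*(iv) Suppose that $r=1$, $s^*<\infty$, and $-\nu(\mathbf d(s))\ge2\vartheta|\mathbf d(s)|$ near $s^*$ for some $\vartheta>0$. Then the agents separate at time $s^*$.*

*Proof.* Time $0$ is regular. Apply Lemma 3 on successive blocks while $h\le h_*$. With probability tending to one, its conclusions hold on all such blocks starting before $\exp(\beta^{-0.02})$.

(i) On bounded sets, (18) is an Euler scheme for (16). Its step $\beta^2\ell=O(\beta^{1/2})$ and its error per unit time both tend to zero. Within a block, $\mathbf d_j$ varies by $O(\beta^{0.4})$. Gronwall's inequality gives the claim.

(ii) Take a small sublevel ellipsoid of a quadratic Lyapunov function at the equilibrium. By (i) the scheme enters it, and for small $\beta$ the scheme (18) maps it into itself. Thus $h=O(\beta)$, and Lemma 3(i) applies.

(iii) By Hoeffding's inequality, the mini-batch errors at the iterates and at $X^*$ tend to zero almost surely. With probability tending to one, they are at most $\beta^2$ after a time polynomial in $1/\beta$. By the last sentence of Lemma 3, the scheme then never leaves the ellipsoid, which we may choose as small as we wish.

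Let $d_\infty,e_\infty,x_\infty,y_\infty$ be the upper limits of $|\mathbf d_k|,e_k,|x_k|,y_k$. Linearizing (10) at $X^*$ gives $x_\infty\le C(e_\infty+\beta y_\infty)$. From (7), $y_\infty\le C(e_\infty+x_\infty)$. Hence $x_\infty+y_\infty\le Ce_\infty$. Now (9) gives $\limsup|\mathbf q_k-\beta\mathbf d_k|\le C\beta e_\infty$, so $e_\infty\le2\beta d_\infty$.

In (13) we have $M_{i,k}=O(\beta^2)$, while $\Delta\hat X_k$, $S_{i,k}$ and $v_{i,k}$ have upper limits $O(\beta e_\infty)$ in norm. Thus (14) gives
$$\limsup_k|\mathbf d_{k+1}-(I-a\beta^2L)\mathbf d_k|\le C\beta^2(\beta+d_\infty)d_\infty.$$
It follows that $a\gamma d_\infty\le C(\beta+d_\infty)d_\infty$. Since $\beta$ and $d_\infty$ are small, $d_\infty=0$. Hence $e_\infty=x_\infty=0$.

(iv) Fix a small $h_1>0$ and a large $R$. By (i), shortly before $s^*$ the scheme satisfies $|\mathbf d|\ge R$ and $-\nu(\mathbf d)\ge\frac32\vartheta|\mathbf d|$. For $r=1$ and large $|\mathbf d|$, we have $\Phi(\mathbf d)=-\nu(\mathbf d)\mathbf d+O(|\mathbf d|)$.

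As long as $-\nu(\mathbf d)\ge\vartheta|\mathbf d|$ and $h\le h_1$, one block therefore maps $\mathbf d$ to
$$(1+t)\mathbf d+O\big(t|\mathbf d|(h^{0.1}+|\mathbf d|^{-1})\big),\qquad t=-\beta^2\ell\,\nu(\mathbf d)\asymp h^{1/2}.$$
Each block increases $\log|\mathbf d|$ by an amount comparable to $t$. The total change of the direction $\mathbf d/|\mathbf d|$ is thus at most
$$C\int_R^{2h_1/\beta}\big((\beta u)^{0.1}+u^{-1}\big)\frac{du}u\le C(h_1^{0.1}+R^{-1}).$$
For small $h_1$ and large $R$, the cone condition therefore persists until $h>h_1$. This takes rescaled time $\sum\beta^2\ell\le C\sum t/|\mathbf d|\le C/R$. At that point Lemma 1 gives $e_k\ge h_1/2$. Since $R$ can be arbitrarily large with $h_1$ fixed, the claim follows. ∎

On the sphere, (16) can be solved. Suppose $\mathbf g\ne0$, and define
$$\sigma^2=\frac1N\sum_l\operatorname{tr}\Sigma_l,\qquad\kappa=\frac{\sigma^2}{2NQ},\qquad\chi=\frac1N\big\langle\mathbf g,(aL+\kappa I)^{-1}L^\dagger\mathbf g\big\rangle.$$
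The inverse is taken on zero-average stacks, and $\chi=\infty$ if $a=\kappa=0$.

**Theorem 3.** *Let Assumptions 1–3 hold with $r=1$ and $\mathbf g\ne0$.*

*(i) Let $N_k\ge k^p$ for some $p>0$, and put $a_c=|L^\dagger\mathbf g|^2/N$. If $a>a_c$, all agents converge to $X^*$ with probability tending to one. If $a<a_c$, they separate at the time $s^*$ determined by*
$$\int_0^{s^*}\langle\mathbf g,e^{-saL}L^\dagger\mathbf g\rangle\,ds=N.$$

*(ii) Let $Q<\infty$, $\kappa>0$ and $\chi\ne1$. There is $\epsilon>0$, depending only on $W,A,a,\kappa$ and the Gram matrix of the $g_i$, such that the following holds whenever $\max_l\|\Sigma_l\|\le\epsilon$. The agents stay together if $\chi<1$, and they separate at a finite time if $\chi>1$.*

The number $\epsilon$ does not depend on $n$. Part (ii) therefore applies, for example, to isotropic noise of fixed total variance in high dimension.

*Proof.* Write $Q^{-1}\mathcal K=\kappa I+E$. For $r=1$, the solution of (16) is $\mathbf d=\mathbf z/\lambda$ up to the first zero of $\lambda$, where
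$$\dot{\mathbf z}=-(aL+\kappa I+E)\mathbf z+\lambda\mathbf b,\qquad\dot\lambda=\nu(\mathbf z),\qquad\mathbf z(0)=-L^\dagger\mathbf g,\quad\lambda(0)=1.\tag{23}$$
If $E=0$ and $\mathbf b=0$, then
$$\lambda(s)=1-\frac1N\int_0^s\langle\mathbf g,e^{-u(aL+\kappa I)}L^\dagger\mathbf g\rangle\,du.$$
This function has negative derivative and tends to $1-\chi$. If $\chi<1$, then $\mathbf d(s)\to0$. If $\chi>1$, then $\lambda$ has a simple zero at which $\nu(\mathbf z)<0$, and Theorem 2(iv) applies. For $Q=\infty$ we have $E=0$, $\mathbf b=0$ and $\chi=a_c/a$. Together with Theorem 2(iii), this proves (i).

For (ii), use an eigenbasis of $H$, with eigenvalues $H_i$. In this basis
$$\Omega_{ij}=\frac{H_i-H_j}{2(H_i+H_j)}\Sigma_{ij},$$
so $\|\Omega\|\le|\Sigma|\le A\sqrt\epsilon$. Also $\big|\mathbb E[|\zeta_l|^2\zeta_l]\big|\le4A^2\sqrt\epsilon$. By (15) and (17), $\|E\|+|\mathbf b|\le C\sqrt\epsilon$, where $C$ depends only on $W$ and $A$.

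On a fixed time interval, the solution of (23) and its derivative are therefore within $O(\sqrt\epsilon)$ of those of the unperturbed system, uniformly in $n$. If $\chi>1$, the simple zero persists.

If $\chi<1$, the solution enters a small fixed ball $|\mathbf d|\le R$ on which the symmetric part of $D\Phi$ is at most $-\kappa/2$. For small $\epsilon$ we have $|\mathbf b|<\kappa R/2$. The ball is then invariant and the flow on it is a contraction. The solution converges to a stable equilibrium, and Theorem 2(ii) applies. ∎

**Remark 3.** In the original units, the effective consensus operator in Theorem 3(ii) is
$$\alpha L+\frac{\beta^2\sigma^2}{2NQ}\,\Pi.$$
The noise thus acts as consensus over the complete graph, whatever the actual network is. For $\alpha=0$, the condition $\chi<1$ reads $Q<\sigma^2/(2\langle\mathbf g,L^\dagger\mathbf g\rangle)$.

The contrast between bounded and increasing sample sizes holds for every $r$.

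**Corollary 1.** *Let Assumptions 1–3 hold with $a=0$ and $\mathbf g\neq0$.*

*(i) If $N_k\to\infty$, then $\max_{k\le s_0/\beta^2}e_k/\beta\to\infty$ in probability, where $s_0=rN/\langle\mathbf g,L^\dagger\mathbf g\rangle$.*

*(ii) Suppose that $Q<\infty$, the $\zeta_l$ have symmetric laws, and $V\succ0$. Let $W=I-\omega L_0$, where $L_0$ is the Laplacian of any connected graph and $\omega>0$ is sufficiently small. There is $\theta'>0$, independent of $Q$ and $\mathbf g$, such that the agents stay together whenever $Q|\mathbf g|^2\le\theta'$.*

*Proof.* (i) Along (16), the function $\varphi=-\operatorname{tr}\nu(\mathbf d)$ satisfies $\dot\varphi=|\nu(\mathbf d)|^2\ge\varphi^2/r$, and $\varphi(0)=r/s_0$. Hence $s^*\le s_0$. Apply Theorem 2(i) and Lemma 1.

(ii) For $i\ne l$, we have $\tau_{il}\le\sum_{m\ge1}\|T_m\|^2=O(\omega)$. The operator $\mathcal B_\Omega$ is skew-adjoint, and $\langle d,d\diamond V\rangle=\operatorname{tr}(dVd^\top)$. For small $\omega$, the symmetric part of $\mathcal K$ is thus at least some $\kappa_0>0$.

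By (17) and symmetry, $|\mathbf b|\le C|\mathbf g|/Q$. Choose $R>\max\{\|L^\dagger\|,2C/\kappa_0\}$. If $Q|\mathbf g|^2$ is small, the symmetric part of $D\Phi$ is at most $-\kappa_0/(2Q)$ on the ball of radius $R|\mathbf g|$. This ball contains $\mathbf d(0)$ and is invariant, so the solution converges to a stable equilibrium. ∎

## 5. Examples

**Example 1 (the order $\beta^2$ is necessary for convergence).** Take two agents on the unit circle with $W=J$, exact gradients, and
$$f_1(x)=-x^{(1)}-x^{(2)},\qquad f_2(x)=-x^{(1)}+x^{(2)}.$$
Start both at the global minimizer $X^*=(1,0)^\top$. Here $a_c=1$, so for $a>1$ and small $\beta$ both agents converge to $X^*$.

Let $a<1$. By symmetry the agents are at angles $\pm\phi_k$. For $k\ge1$ we have $Y_{i,k}=\bar F_k+O(\beta)$, and (5) gives
$$\Delta\phi_k=\beta\sin^2\phi_k\,(\cos\phi_k-\sin\phi_k)+O(\beta^2).$$
The leading term is positive on $[-\pi/2,\pi/4)\setminus\{0\}$ and negative on $(\pi/4,\pi/2]$. The separation in Theorem 3 therefore occurs at a positive angle. After it, $\phi_k$ enters an $O(\beta)$ neighborhood of $\pi/4$ and remains there. Each agent ends near its own private minimizer, and consensus is never regained.

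This example embeds in every $\mathrm{St}(n,r)$ with $n>r$. Let the costs depend on the first column, which moves in a plane orthogonal to the remaining columns. Those columns stay fixed under (5).

**Example 2 (an exact critical sample size).** Let $r=1$, $W=J$, $a=0$, $\mathbf g\ne0$ and $n\ge4N$. Suppose that the noise is symmetric, with $\Sigma_l=\sigma^2I/(n-1)$. Then $\Omega=0$ and $\tau_{il}=N^{-2}$ for $i\ne l$. Formula (A.5) gives $\mathbf b=-\kappa\frac{2N-1}{n-1}\mathbf g$. Thus $\mathbf d=-\varrho\,\mathbf g$, where
$$\dot\varrho=\frac{|\mathbf g|^2}N\varrho^2-\kappa\frac{n-2}{n-1}\varrho+\kappa\frac{2N-1}{n-1},\qquad\varrho(0)=1.$$

If the right side is negative at $1$, then $\varrho$ converges to the smaller root, which is stable. If it is positive at $1$, then $n\ge4N$ forces the product of the roots to be less than one. There is then no root in $[1,\infty)$, and $\varrho$ blows up. By Theorem 2, the agents stay together for $Q<Q_c$ and separate for $Q>Q_c$, where
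$$Q_c=\frac{\sigma^2}{2|\mathbf g|^2}\cdot\frac{n-2N-1}{n-1}.$$

## 6. Conclusion

Gradient tracking on the Stiefel manifold needs a consensus weight of order $\beta^2$. At this scale, differences between the local gradients push the agents apart, while consensus and suitably spread sampling noise pull them together. Increasing the sample size removes the second restoring effect.

The sharp constants are asymptotic in $\beta$ for a fixed network and a nondegenerate minimizer. For $r>1$ we have identified the limiting equation but have not computed its phase boundary in closed form. That computation and the extension to nonisolated minimizers remain open.

## Appendix A. Proof of Lemma 3

We condition on $\mathcal F_k$ and write $\mathbf d=\mathbf d_k$. The index $j$ ranges over the block. Note that $\beta\le h$ and $\beta\ell\asymp h^{-1/2}$. For (18), we must sum (14) with total error $O(\ell\beta h^{2.1})+o(\ell\beta^2h)$.

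We apply Azuma's inequality [14] coordinatewise: martingale differences bounded by $b_j$ have a sum exceeding $t$ in absolute value with probability at most $2\exp(-t^2/(2\sum b_j^2))$. In particular, if the differences are bounded by $M$, then all partial sums over the block are at most
$$M\beta^{-0.02}\sqrt\ell\le M\ell h^{0.73},\tag{A.1}$$
except with probability $C\ell\exp(-\beta^{-0.04}/C)$. We use a fixed number of such estimates, which gives the stated probability.

**Step 1: a priori bounds.** Regularity and Lemma 1 give $|\mathbf c_k|+e_k\le Ch$. The hypothesis $\alpha_je_j\le\beta$ of Lemma 2 holds at all times, because $\alpha_j=a\beta^2$ and $\mathcal M$ is compact. By (11),
$$|\mathbf c_{j+1}|\le|\mathbf c_j|+C\beta(e_j+\beta)^2.$$
Since $\ell\beta h^2=O(h^{3/2})$, induction gives $|\mathbf c_j|+e_j\le Ch$ throughout the block.

Put $\check x_j=P_*x_j$ and $\mu_j=P_j\bar\eta_j$. The $\mu_j$ are bounded martingale differences, and $x_j=\check x_j+O(|x_j|^2)$ by (2). From (10),
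$$\Delta x_j=-\beta(H\check x_j+\mu_j)+O(\beta(h+|x_j|^2)).\tag{A.2}$$
Azuma's inequality bounds all sums $\beta\sum_{l=k}^{j-1}(I-\beta H)^{j-1-l}P_*\mu_l$ by $\beta^{0.48}$, with the same exceptional probability as in (A.1). Variation of constants and induction then give
$$|x_j|\le2h^{0.45},\qquad|x_{k+\ell}|\le C(\beta^{0.48}+h^{0.9}).\tag{A.3}$$
Martingale differences involving $x_j$ are understood below to be stopped if the first bound fails.

Let $\eta^*_{i,j}$ be the error of the same mini-batch evaluated at $X^*$. These errors are independent and centered. The Lipschitz assumption gives
$$\mathbf F_j=\mathbf g+\boldsymbol\eta_j^*+O(h^{0.45}),\qquad\mu_j=\bar\eta_j^*+O(h^{0.45}).$$

**Step 2: the first term of (14).** By (A.2)–(A.3), its $i$th block equals
$$\beta\,x_j\diamond(\mu_j\cdot c_{i,j})+\beta\,\check x_j\diamond(H\check x_j\cdot c_{i,j})-\beta^2\bar\eta^*_j\diamond(\bar\eta^*_j\cdot c_{i,j})+O(\beta h^{2.35}).$$
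The first summand is a martingale difference of size $O(\beta h^{1.45})$. By (A.1), its partial sums are $O(\ell\beta h^{2.18})$. All other terms of (14) are $O(\beta h^{1.9})$. Hence $\beta|\mathbf d_j-\mathbf d|\le Ch^{1.4}$. Together with (A.3), this proves (i).

It also gives $\mathbf c_j=\beta(\mathbf d+L^\dagger\mathbf g)+O(h^{1.4})$. Substituting this in the second and third summands costs $O(\beta h^{2.3})$ per step.

By (A.1), the block average of $\bar\eta_j^*\otimes\bar\eta_j^*$ is $\Sigma/Q+O(h^{0.73})+o(1)$. The last error is uniform in $k$, because $N_j\to Q$ and $\ell\ge1/\beta$.

Let $\Lambda$ be the block average of $\check x_j\otimes\check x_j$. Sum the increments of this tensor using (A.2), and divide by $\beta\ell$. The boundary term is $O(h^{1.4})$, the martingale term is $O(h^{1.18})$, and the remainder is $O(h^{1.35})$. Therefore
$$H\Lambda+\Lambda H=\beta\Sigma/Q+O(h^{1.18})+o(\beta),$$
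so $\Lambda=\beta\Gamma/Q+O(h^{1.18})+o(\beta)$. Since $\Gamma H-\Sigma=-(\Sigma/2+\Omega)$, the first term of (14) contributes, up to the permitted error,
$$-\ell\beta^3Q^{-1}\mathcal B_{\Sigma/2+\Omega}(\mathbf d+L^\dagger\mathbf g).\tag{A.4}$$

**Step 3: the other terms of (14).** These are $O(\beta h^2)$ at each step. We may therefore discard the first $2m_0$ steps, where $m_0=\lceil\beta^{-1/2}\rceil$. Lags larger than $m_0$ in (7) and (12) contribute less than any power of $\beta$.

Set $\boldsymbol\eta_j^*=0$ for $j<k$, and define
$$\mathbf q_j^\circ=\mathbf d-\sum_{m\ge1}(W^{m-1}-J)\boldsymbol\eta^*_{j-m},\qquad\mathbf y_j^\circ=\sum_{m\ge0}T_m\boldsymbol\eta^*_{j-m}.$$
For $j\ge k+m_0$, equations (7), (9) and (A.2) give
$$\mathbf q_j=\beta\mathbf q_j^\circ+O(h^{1.4}),\qquad\mathbf v_j=-\beta\mathbf y_j^\circ+O(\beta h^{0.45}),\qquad\Delta x_j=-\beta\bar\eta_j^*+O(\beta h^{0.45}).$$
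Consequently $X_{i,j}-X_{l,j-m}=\beta R_{ilm,j}+O((1+m)h^{1.4})$ for the retained steps and lags, where
$$R_{ilm,j}=q^\circ_{i,j}-q^\circ_{l,j-m}-\sum_{p=1}^m\bar\eta^*_{j-p}.$$

Insert these expressions in (12) and (13), using $S_{i,j}=-\beta X_{i,j}\cdot Y_{i,j}+O(\beta^2h^2)$ and $D=\frac12v\cdot v+O(|v|^4)$. This gives
$$P_*\boldsymbol\rho_j=\beta[\mu_j\diamond M_{i,j}]+\beta^3\Pi\boldsymbol\Psi_j(\mathbf d)+O(\beta h^{2.4}),$$
where
$$\Psi_{i,j}(\mathbf d)=(q^\circ_{i,j}+\bar\eta_j^*)\diamond\sum_{m,l}(T_m)_{il}\,R_{ilm,j}\cdot(g_l+\eta^*_{l,j-m})-\tfrac12q^\circ_{i,j+1}\diamond(y^\circ_{i,j}\cdot y^\circ_{i,j}).$$

The matrix $M_{i,j}=O(h^2)$ is $\mathcal F_j$-measurable, so its contribution is negligible by (A.1). The consensus term of (14) is $-a\beta^3L\mathbf q_j^\circ+O(\beta h^{2.4})$.

Changing one $\boldsymbol\eta_p^*$ changes $\beta^3\sum_j(\Pi\boldsymbol\Psi_j-aL\mathbf q_j^\circ)$ by $O(\beta h^2)$, because the filters decay geometrically. Applying (A.1) to the Doob martingale of this sum, we may replace it by its expectation.

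**Step 4: the expectation.** Clearly $\mathbb E\mathbf q_j^\circ=\mathbf d$. Terms of $\boldsymbol\Psi_j$ with one noise factor have mean zero. Terms with two or three noise factors are $O(1+|\mathbf d|)$. At a total cost of $o(\ell\beta^2h)$, we may thus compute with a stationary, two-sided noise sequence of sample size $Q$. For $Q=\infty$ this sequence is zero.

Since $\sum_mT_m=J$ and $\bar g=0$, the noise-free part of $\Psi_{i,j}$ is $-d_i\diamond\nu(\mathbf d)$.

It remains to compute the terms with one factor $\mathbf d$ and two noise factors. Fix $i,l$, and put $w_m=(W^m)_{il}$, $w_{-1}=0$ and $t_m=w_m-w_{m-1}$. Telescoping $w_m$ and $w_m^2$ gives
$$\sum_mt_m=N^{-1},\qquad\sum_mt_mw_{m-1}=\tfrac12(N^{-2}-\tau_{il}).$$
The coefficient of $\eta^*_{l,j-m}$ is $-w_{m-1}$ in $R_{ilm,j}$, and it is $N^{-1}-w_{m-1}$ in $q^\circ_{i,j}+\bar\eta_j^*$. There are two cases.

- If $\mathbf d$ occurs to the left of $\diamond$, the two parts of $\Psi_{i,j}$ give the coefficient $-\sum_mt_mw_{m-1}-\tau_{il}/2=-1/(2N^2)$. Summing over $l$ gives $-d_i\diamond V/(2Q)$.
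- If $\mathbf d$ occurs in $R_{ilm,j}$, the coefficient is $\sum_mt_m(N^{-1}-w_{m-1})=\frac12(N^{-2}+\tau_{il})$. The contribution is $\frac1{2Q}\sum_l(N^{-2}+\tau_{il})\mathcal B_{\Sigma_l}(d_i-d_l)$.

After $\Pi$ is applied, the $N^{-2}$ part of the second contribution equals $\mathcal B_\Sigma\mathbf d/(2Q)$. It cancels the corresponding part of (A.4). The remaining linear noise terms add up to $-Q^{-1}\mathcal K\mathbf d$.

The terms without $\mathbf d$ add up to
$$\mathbf b=\Pi\,\mathbb E\boldsymbol\Psi_0(\mathbf 0)-Q^{-1}\mathcal B_{\Sigma/2+\Omega}L^\dagger\mathbf g,\tag{A.5}$$
with the expectation taken in the stationary model. Independence shows that $\mathbf b$ has the form (17). This proves (18).

Finally, suppose that $Q=\infty$ and all mini-batch errors are at most $\beta^2$. Each noise term estimated by concentration above then carries an extra factor $O(\beta^2)$. The triangle inequality gives the required bounds directly, which proves the last assertion. ∎
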